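# Removing Negative Probabilities from Predictive State Representations Is NP-Hard

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral algorithms learn linear models of partially observable environments that can be accurate enough for planning, but these models may assign negative probabilities. It is natural to hope that a better estimator or a post-processing step could remove this defect, at least when the environment really is small. We prove that no efficient method can do so unless NP = RP. The result holds when the environment is a POMDP with $d$ states, two actions and two observations, and the algorithm is *given* a $d$-dimensional signed model whose error is exponentially small under every policy. The algorithm may gather more data, may return a valid Predictive State Representation (PSR) of *any* polynomial dimension, and need only come within total variation $0.99$ of the truth. The proof shows that the operators of any such PSR can be decoded into a low-weight word of a prescribed linear code. Consequently, there is a class of POMDPs for which one episode yields a signed model adequate for planning, while no efficient learner finds a valid one.

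## 1. INTRODUCTION

An agent that plans in an unknown environment needs a model that is both compact and learnable. *Predictive State Representations* (PSRs) [16] and *Observable Operator Models* (OOMs) [14] describe an environment by products of small matrices, which can be estimated by spectral methods [21, 13]. Boots, Siddiqi and Gordon [5] showed that a PSR estimated in this way can support successful planning. They also observed that the estimate may predict negative probabilities, and suggested thresholding its predictions. Thresholding gives up linearity, on which value backups and exact marginalization rely.

The difficulty is known as the *negative probability problem*. Zhao and Poupart [26] documented it for hidden Markov models and asked whether spectral learning can be modified to avoid it. One line of work uses models that are nonnegative by construction, such as norm-observable, quadratic and quantum models [27, 4, 23]. Another keeps predictions valid by nonlinear means: Liu and Moitra [17] learn any low-rank distribution from conditional samples, but solve a convex program at each step of prediction. Neither approach gives a general way to turn an accurate signed model into a valid linear one.

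Several hardness results are known. Testing whether a *given* model is valid is undecidable [9, 25], and the corresponding finite-length problem for matrix product operators is NP-hard [15]. These results leave open the construction of a nearby model that is guaranteed to be valid. Maximum-likelihood training and nonnegative matrix factorization are hard when the number of states is prescribed [1, 24], but a learner could use more states, or parameters of either sign. Finally, hidden Markov models can encode noisy parities [18]. That obstacle applies equally to signed models, so it does not isolate the cost of validity.

This paper shows that validity is intractable by itself. We let a small POMDP generate the data, supply an almost exact signed model for free, and allow the output to be any valid PSR. Finding such an output is still NP-hard under randomized reductions. To our knowledge, this is the first computational separation between signed and valid PSRs that survives an arbitrary polynomial increase in dimension. The closest precedents are for learning finite automata [20, 6], where the hypotheses are combinatorial and cannot exploit cancellation.

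The proof borrows several tools: Sherstov's pattern matrices [22], polynomial extrapolation as in the approximate degree of OR [19], and signed measures that imitate solutions of a constraint system, as in lower bounds for linear programs [7, 12]. We combine them in an environment that has a small POMDP description, but whose small valid descriptions all disclose a solution to an NP-hard problem.

## 2. PREDICTIVE STATE REPRESENTATIONS

Actions and observations are bits throughout. A *transformed PSR* (TPSR) $R$ of dimension $N$ consists of vectors $b_1,b_\infty\in\mathbb R^N$ and matrices $B_{ao}\in\mathbb R^{N\times N}$. For a history $h=a_1o_1\ldots a_to_t$, write $B_h=B_{a_to_t}\cdots B_{a_1o_1}$. The model's prediction of $\Pr[o_{1:t}\,\|\,a_{1:t}]$ is

$$R(h)=b_\infty^{\mathsf T}B_hb_1 .$$

Fix a horizon $H$. We assume that $R(\emptyset)=1$ and $\sum_oR(hao)=R(h)$ for $|h|<H$. The model is *valid* if, in addition, $R(h)\ge0$ for $|h|\le H$. A POMDP with $d$ states is a valid model of dimension $d$. Quantum models are valid models of at most squared dimension [23]. Time-varying operators can be accommodated by multiplying the dimension by $H+1$.

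For a policy $\pi$, let $\pi(h)$ be the product of its action probabilities along $h$, and define

$$\|R-P\|_\pi=\sum_{|h|=H}\pi(h)\,|R(h)-P(h)|,\qquad \|R-P\|=\max_\pi\|R-P\|_\pi .$$

For valid models, $\frac12\|R-P\|_\pi$ is total variation distance.

In a valid model, we call $b$ a *state at time $t$* if it is a nonnegative combination of vectors $B_hb_1$ with $|h|=t$. Its *mass* is $|b|=b_\infty^{\mathsf T}b$. Starting from $b$, every policy induces a nonnegative measure of total mass $|b|$ on continuations within the horizon.

### 2.1 The Repair Problem

Models given to or returned by an algorithm have rational entries.

**Theorem 1.** *There is a constant $c_0>0$ such that, unless NP = RP, no randomized polynomial-time algorithm solves the following problem with probability at least $2/3$.*

- *Input: a horizon $H$ in unary, a TPSR $Q$ of dimension $d$, and the ability to run episodes in an environment $P$ under any policy.*
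- *Promise: $P$ is a POMDP with at most $d$ states, and $\|P-Q\|\le\exp(-(dH)^{c_0})$.*
- *Output: a valid TPSR $R$, of any dimension, with $\frac12\|R-P\|\le0.99$.*

A solution always exists, namely $P$ itself.

We reduce from the minimum distance problem. A *code* is a list $v_1,\ldots,v_n$ of vectors spanning $\mathbb F_2^r$. The *weight* of $s\in\mathbb F_2^r$ is $\mathrm{wt}(s)=\#\{i:\langle s,v_i\rangle=1\}$. We use the following result, proved with randomized reductions in [10] and with deterministic ones in [8, 2].

**Gap minimum distance.** *For every constant $\gamma>1$, given a code and an integer $w$, it is NP-hard to distinguish the case where some $s\neq0$ has $\mathrm{wt}(s)\le w$ from the case where every $s\ne0$ has $\mathrm{wt}(s)>\gamma w$.*

Appending zero vectors changes no weights. We may therefore assume that $n=2^\nu$ is as large as we wish, with $\nu\ge5$ and $1\le w\le n/2$.

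## 3. BUILDING THE ENVIRONMENT

The environment repeatedly names a random vector and a few code vectors. It challenges the agent to prove that the former lies in the span of the latter. A sensor clicks with probability proportional to the number of errors in the proofs, *minus one*. This number is negative only if every challenge has a correct proof, which is exponentially unlikely. A POMDP that knows a low-weight vector can recognize almost all transcripts on which the subtraction is safe.

We use the parameters

$$T=\lceil (n/w)\ln n\rceil,\quad k=n^3,\quad K=2n^4,\quad L=2n^8,\quad M=k(krL+1),\quad \rho=10^4nM^2 .$$

Note that $T\le n^2$ and $r\le n$. None of the parameters depends on $\gamma$.

### 3.1 The Proof-Checking Domain

A *challenge* consists of indices $I=(I_1,\ldots,I_T)\in[n]^T$ and a vector $g\in\mathbb F_2^r$. For $1\le l\le L$, put $v(l)=v_{I_j}$, where $j\equiv l \pmod T$. A *proof* consists of vectors $z_1,\ldots,z_{L-1}\in\mathbb F_2^r$ and bits $c_1,\ldots,c_L$. With $z_0=g$ and $z_L=0$, the error at *link* $l$ is

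$$\Delta_l=z_{l-1}+z_l+c_l\,v(l). \tag{1}$$

The *defect* $D$ is the total number of nonzero bits in $\Delta_1,\ldots,\Delta_L$.

Write $\sigma_1,\ldots,\sigma_{2L-1}$ for the vectors and bits that make up the proof. They are transmitted in masked form, one bit per time step, in a *block* of three phases:

1. The agent plays a string $\alpha$. It contains a vector $g'\in\mathbb F_2^r$ and, for each $i$, two entries $x_i^0,x_i^1$ of the same size as $\sigma_i$.
2. The environment emits $\ell=T\nu+r$ fair coins $\omega=(I,g'')$.
3. The agent plays a selector bit $p_i$ and a mask $y_i$ for each $i$.

The block represents

$$g=g'+g'',\qquad \sigma_i=x_i^{p_i}+y_i .$$

Observations are $0$ in phases 1 and 3, and actions are ignored in phase 2. We write $\beta=(\omega,p,y)$ and $\tau=(\alpha,\beta)$.

A *round* consists of blocks $\tau_1,\ldots,\tau_k$, followed by one sensor step whose action is ignored. Observation $1$ at this step is a *click*. The system then resets. The horizon $H$ is the length of $\rho$ rounds.

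### 3.2 A Signed Model and a POMDP

In the signed model $Q$, the weight of a click is

$$q_0=\frac1M\Big(\sum_{m=1}^kD(\tau_m)-1\Big). \tag{2}$$

Now suppose that $s\ne0$ and $\mathrm{wt}(s)\le w$. Call a block *clean* if $\langle s,v_{I_j}\rangle=0$ for all $j$. Call it *good* if it is clean and $\langle s,g\rangle=1$. Let $G$ be the number of good blocks in the round. In the true environment $P$, the probability of a click is

$$\frac1M\Big(\sum_{m=1}^kD(\tau_m)-\mathbf 1[G\ge1]\Big). \tag{3}$$

**Lemma 1.** *There is an absolute constant $C_0$ and a dimension $d$, with $dH\le n^{C_0}$, such that:*

*(a) $Q$ is a TPSR of dimension $d$, computable in polynomial time from the code and $w$.*

*(b) $P$ is a POMDP with at most $d$ states.*

*(c) Under any policy, each round has $G=0$ with probability at most $\exp(-n/6)$. For large $n$, $\|P-Q\|\le\exp(-n/7)$.*

*Proof.* Both models start each round by choosing one of $krL+1$ hidden branches uniformly. A branch runs a deterministic automaton on the transcript, computes a number $Y$, and clicks with weight $Y/k$. The overall click weight is thus $\sum Y/M$, summed over branches. The hidden state comprises the branch, a clock, and the automaton's memory.

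A linear function of $\sigma_i$ can be computed with constant memory. The automaton accumulates its values on $x_i^0$, $x_i^1$ and $y_i$, and stores $p_i$. The same holds for linear functions of $g$.

(a) Let $\delta_1,\ldots,\delta_{rL}$ be the bits of $\Delta_1,\ldots,\Delta_L$ in a block. Use one branch for each block and each $t$, with $Y=\delta_t$. By Equation 1, it needs one stored index and constantly many bits. The last branch has $Y=-1$.

(b) Let $s_t$ be the coordinate of $s$ corresponding to $\delta_t$. Put $\mathrm{par}_t=\sum_{t'\le t}s_{t'}\delta_{t'} \bmod 2$, regarded as the integer $0$ or $1$. The branch for a block and a position $t$ now computes

$$Y_t=\delta_t-\mathbf 1[\text{clean}]\,(\mathrm{par}_t-\mathrm{par}_{t-1}).$$

The parity can change only when $\delta_t=1$, so $Y_t\in\{0,1,2\}$. On a clean block, Equation 1 gives

$$\langle s,\Delta_1+\cdots+\Delta_{l}\rangle=\langle s,g+z_{l}\rangle \qquad (0\le l\le L).$$

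This has two consequences. First, $\mathrm{par}_{rL}=\langle s,g\rangle$ on a clean block, so in every block

$$\sum_tY_t=D-\mathbf 1[\text{good}].$$

Second, if $t$ belongs to link $l$, then $Y_t$ is determined by cleanliness, the index of $v(l)$, and constantly many fixed linear functions of $g,z_{l-1},z_l,c_l$. Cleanliness is checked one index at a time, so $O(n^2)$ memory states suffice.

The last branch counts good blocks, using $O(kn)$ memory states, and has $Y=\max(G-1,0)$. All values lie in $[0,k]$, and their sum is the numerator of Equation 3. Both models have polynomial size, and we pad $Q$ with unreachable states to a common bound $d$.

(c) Whatever the past, a block is clean with probability at least

$$(1-w/n)^T\ge\exp(-2wT/n)\ge \frac1{3n^2}.$$

Independently, $\langle s,g\rangle=1$ with probability $1/2$. Hence $\Pr[G=0]\le(1-1/(6n^2))^k\le\exp(-n/6)$.

Equations 2 and 3 agree when $G\geq1$ and otherwise differ by $1/M$. One round of $Q$ is therefore within $\exp(-n/6)$ of one round of $P$ under every policy. The norm is submultiplicative under concatenation of rounds, so $\|P-Q\|\le(1+\exp(-n/6))^\rho-1$. Since $\rho$ is polynomial in $n$, the claim follows. ∎

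## 4. DECODING A VALID MODEL

The model $Q$ is constructed without knowledge of $s$. We now show that every valid model close to $P$ discloses a vector almost as light as $s$.

### 4.1 Sampling from the Operators

Let $R$ be a TPSR of dimension $N$. Let $A$ be the length of $\alpha$, and let $B_\alpha=B_{\alpha_A0}\cdots B_{\alpha_10}$ be the operator for phase 1. Define $V$ to be the span of the entries of $B_\alpha$, regarded as functions of $\alpha$. Then $\dim V\le N^2$.

Choose a basis $\varphi_1,\varphi_2,\ldots$ of $V$ that is orthonormal for uniform $\alpha$. Write $\hat\varphi(\theta)=\mathbb E_\alpha\,\varphi(\alpha)(-1)^{\langle\theta,\alpha\rangle}$ for Fourier coefficients.

A frequency $\theta$ has one component for $g'$ and components $\theta_i^0,\theta_i^1$ for $x_i^0,x_i^1$. It determines a frequency $\chi(\theta)$ for $(g,\sigma)$: keep the first component for $g$, and assign $\theta_i^0+\theta_i^1$ to $\sigma_i$.

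For any frequency $\chi$ for $(g,\sigma)$, let $\xi_l$ be its component for $z_l$, including $z_0=g$. Let $\eta_l$ be its component for $c_l$. Define the partial sums

$$\Xi_l=\xi_0+\cdots+\xi_{l-1}\qquad(1\le l\le L).$$

The decoding algorithm is:

1. Sample $\theta$ with probability $\sum_i\hat\varphi_i(\theta)^2/\dim V$.
2. Compute the partial sums $\Xi_1,\ldots,\Xi_L$ of $\chi(\theta)$.
3. Return a nonzero partial sum of least weight, if there is one.

If $V=0$, the algorithm returns nothing.

Step 1 takes polynomial time, by sequential sampling from a matrix product (compare [11]). Put $E_j=\frac12(B_{00}+(-1)^jB_{10})$ for $j\in\{0,1\}$. The Fourier coefficient of $B_\alpha$ at $\theta$ is $E_{\theta_A}\cdots E_{\theta_1}$. Let $X(\theta)$ be its vectorization, and let $S=\sum_\theta X(\theta)X(\theta)^{\mathsf T}$. Then

$$\sum_i\hat\varphi_i(\theta)^2=X(\theta)^{\mathsf T}S^\dagger X(\theta),\qquad \dim V=\operatorname{rank}S .$$

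The sum of $X(\theta)X(\theta)^{\mathsf T}$ over all extensions of a prefix $\theta_1\ldots\theta_t$ is a rearrangement of

$$(E_0\otimes E_0+E_1\otimes E_1)^{A-t}\,(E_{\theta_t}\otimes E_{\theta_t})\cdots(E_{\theta_1}\otimes E_{\theta_1}).$$

All prefix probabilities can therefore be computed in exact rational arithmetic. We draw $\theta$ bit by bit, with exponentially small error from using fair coins.

Fix $1\le\gamma\le\nu$. Call $\chi$ *revealing* if some $\Xi_l\ne0$ has weight at most $\gamma w$. Let $\kappa$ be the probability that $\chi(\theta)$ is revealing, which is the probability that decoding succeeds.

### 4.2 Imitating Correct Proofs with Damaged Ones

For $j\ge0$, define a distribution $\mu_j$ on blocks as follows.

1. Draw $I$ and $c_1,\ldots,c_L$ uniformly.
2. Draw $j$ links uniformly with replacement. Make $\Delta_l$ independent and uniform on these links, and zero elsewhere.
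3. Solve Equation 1 backward from $z_L=0$ to obtain the proof and $g$.
4. Draw $\alpha$ and $p$ uniformly. Set $g''$ and $y$ so that the block represents $(g,\sigma)$.

Under $\mu_0$ the proof is correct. When $j\ge1$, the vector $g$ is uniform and independent of $I$, so $\omega$ is uniform and independent of $\alpha$. Thus *a policy can realize $\mu_j$ for $j\ge1$*: it plays a uniform $\alpha$, observes $\omega$, and draws $(p,y)$ from the conditional distribution.

We approximate $\mu_0$ by a signed combination of these realizable distributions.

**Lemma 2.** *There is a polynomial $\Lambda(u)=\sum_{j\ge1}\lambda_ju^j$ such that $\sum_j|\lambda_j|\le1+1/k$ and*

$$0\le1-\Lambda(u)\le(1-u^K)^{\nu+1}\qquad(0\le u\le1).$$

*Proof.* Expand $(1-x)^{-1/K}=\sum_{t\ge0}C_tx^t$. Here $C_0=1$ and $C_{t+1}/C_t=(t+1/K)/(t+1)$. The coefficients are positive and decreasing, with $C_t\le1/K$ for $t\ge1$. Set

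$$\Lambda(u)=u\sum_{t=0}^{\nu}C_t(1-u^K)^t .$$

The absolute values of its coefficients sum to at most $1+2^{\nu+1}/K=1+1/k$. For $u>0$ and $x=1-u^K$, the full series equals $1/u$. Hence

$$0\le 1-\Lambda(u)=u\sum_{t>\nu}C_tx^t\le x^{\nu+1}\,u\sum_{t\ge0}C_tx^t=x^{\nu+1}.$$

The case $u=0$ is immediate. ∎

Define

$$\mu^*=\sum_{j\geq1}\lambda_j\mu_j,\qquad \bar\mu=\frac{\sum_{j\ge1}|\lambda_j|\mu_j}{\sum_{j\ge1}|\lambda_j|}.$$

The signed measure $\mu^*$ has total mass $\Lambda(1)=1$, and $|\mu^*|\le(1+1/k)\bar\mu$ pointwise. The distribution $\bar\mu$ is realized by a policy. Let $\bar\pi$ use this policy afresh in every block, playing $0$ whenever its action is ignored. Its behavior after an observation that $P$ cannot produce is arbitrary within that round.

The expected defect under $\mu_j$ is $\frac{rL}2\big(1-(1-1/L)^j\big)$. By Lemma 2,

$$0\le\int D\,d\mu^*=\frac{rL}{2}\big(1-\Lambda(1-1/L)\big)\le n^9(K/L)^{\nu+1}\le n^{-15}. \tag{4}$$

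So $\mu^*$ has almost no defect, although it is assembled from damaged proofs. The next lemma shows that a model can tell it from $\mu_0$ only by having revealing frequencies.

**Lemma 3.** *Suppose that $|F(\alpha,\beta)|\le\Gamma$ everywhere and $F(\cdot,\beta)\in V$ for every $\beta$. Then*

$$\Big|\int F\,d(\mu_0-\mu^*)\Big|\le\Gamma N\sqrt{\kappa+n^{-\gamma}} .$$

*Proof.* We first compute Fourier coefficients in $(g,\sigma)$, conditional on $I$. Equation 1 gives

$$\langle\chi,(g,\sigma)\rangle=\sum_{l=1}^L\Big(\langle\Xi_l,\Delta_l\rangle+c_l\big(\langle\Xi_l,v(l)\rangle+\eta_l\big)\Big).$$

Let $u(\chi)$ be the fraction of links with $\Xi_l=0$. Under $\mu_j$, averaging over the errors gives a factor $u(\chi)^j$, and averaging over each $c_l$ gives an indicator. The coefficient of $\mu_0-\mu^*$ is therefore

$$\psi_I(\chi)=\big(1-\Lambda(u(\chi))\big)\prod_{l=1}^L\mathbf 1\big[\langle\Xi_l,v(l)\rangle=\eta_l\big]. \tag{5}$$

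Let $|\chi|$ count the variables $\sigma_i$ on which $\chi$ is nonzero. Put

$$W(\chi)=2^{-|\chi|}\,\mathbb E_I\,\psi_I(\chi)^2\le1 .$$

We claim that

$$W(\chi)\le n^{-\gamma}\quad\text{whenever $\chi$ is not revealing.} \tag{6}$$

If $|\chi|\ge n$, this follows from $2^{-n}\le n^{-\nu}$. Otherwise, mark link $l$ if $\eta_l\ne0$, or if $l\ge2$ and $\xi_{l-1}\ne0$. Fewer than $n$ links are marked. The remaining links form at most $n$ intervals, on each of which $\eta_l=0$ and $\Xi_l$ is constant. There are two cases.

- Some interval has length at least $T$ and a constant value $\Xi\ne0$. Then $\psi_I(\chi)$ vanishes unless $\Xi$ is orthogonal to all of $v_{I_1},\ldots,v_{I_T}$. Since $\mathrm{wt}(\Xi)>\gamma w$, this has probability at most $\exp(-\gamma wT/n)\le n^{-\gamma}$.
- There is no such interval. Then at most $nT\le n^3$ links have $\Xi_l\neq0$, so $1-u(\chi)^K\le Kn^3/L=1/n$. Lemma 2 gives $|\psi_I(\chi)|\le n^{-\nu-1}$.

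This proves Equation 6.

Next consider a product $\varphi(\alpha)f(\beta)$. Let $\hat f(I,p,\chi)$ be the Fourier coefficient of $f$ in the variables $(g'',y)$. Let $\theta(\chi,p)$ place $\xi_0$ on $g'$, the $\sigma_i$-component of $\chi$ on $x_i^{p_i}$, and zero on $x_i^{1-p_i}$. Expanding $f$ gives

$$\int\varphi f\,d(\mu_0-\mu^*)=\mathbb E_{I,p}\sum_\chi\psi_I(\chi)\,\hat\varphi(\theta(\chi,p))\,\hat f(I,p,\chi).$$

For fixed $\chi$, the frequency $\theta(\chi,p)$ is uniform on $2^{|\chi|}$ distinct values, each satisfying $\chi(\theta)=\chi$. By Cauchy–Schwarz and Parseval,

$$\Big|\int\varphi f\,d(\mu_0-\mu^*)\Big|\le\|f\|_2\Big(\sum_\theta W(\chi(\theta))\,\hat\varphi(\theta)^2\Big)^{1/2}, \tag{7}$$

where $\|f\|_2$ refers to uniform $\beta$.

Finally, write $F=\sum_i\varphi_i(\alpha)F_i(\beta)$, so that $\sum_i\|F_i\|_2^2\le\Gamma^2$. Summing Equation 7 and applying Cauchy–Schwarz again bounds the integral by

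$$\Gamma\Big(\sum_\theta W(\chi(\theta))\sum_i\hat\varphi_i(\theta)^2\Big)^{1/2}\le\Gamma\sqrt{\dim V\,(\kappa+n^{-\gamma})} .$$

The last step uses Equation 6 and the sampling rule. ∎

### 4.3 Driving the Model to a Negative Probability

**Theorem 2.** *Let $R$ be a valid TPSR of dimension $N$ with $\frac12\|R-P\|_{\bar\pi}\le1-2^{-n}$. For $1\le\gamma\le\nu$, the decoding algorithm returns a nonzero vector of weight at most $\gamma w$ with probability*

$$\kappa\ge10^{-9}(kMN)^{-4}-n^{-\gamma}.$$

*Proof.* Suppose not. We will feed the model a correct proof in every block and obtain a state whose click probability is negative. Put $\varepsilon=1/(100kM)$ and $\Gamma=3N/\varepsilon$. By our supposition,

$$\Gamma N\sqrt{\kappa+n^{-\gamma}}\le\varepsilon. \tag{8}$$

*Choosing an accurate round.* The affinity of two distributions $P_1,P_2$ is $\sum\sqrt{P_1P_2}$, which is at least one minus their total variation distance. Under $\bar\pi$, the affinity of $P$ and $R$ is thus at least $2^{-n}$.

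The rounds of $P$ are independent and identically distributed under $\bar\pi$. Summing out rounds from last to first bounds the overall affinity by the $\rho$th power of the largest conditional affinity for one round. Hence some history $h$ at the start of a round has $R(h)>0$ and conditional affinity at least $2^{-n/\rho}\ge1-n/\rho$.

Affinity $a$ implies $L_1$ distance at most $2\sqrt{1-a^2}$. The $L_1$ error for the round following $h$ is therefore at most

$$2\sqrt{2n/\rho}\le0.03/M. \tag{9}$$

Let $b^{(0)}=B_hb_1/R(h)$, a state of mass $1$.

*Notation for the remaining blocks.* Let $B_\tau$ be the operator of block $\tau$, with zeros for ignored actions and for the observations of phases 1 and 3. Put $\tilde B_\tau=2^\ell B_\tau$. For a state $b$ positioned after $m$ blocks of this round, define functions of $\tau_{m+1},\ldots,\tau_k$ by

$$f_b=b_\infty^{\mathsf T}B_{01}\tilde B_{\tau_k}\cdots\tilde B_{\tau_{m+1}}b,\qquad q_m=\frac1M\Big(\sum_{i>m}D(\tau_i)-1\Big).$$

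Let $\|\cdot\|_1$ be the $L_1$ norm for independent blocks drawn from $\bar\mu$. The product of $f_b$ with this distribution is the measure that $R$ assigns, from $b$ and under $\bar\pi$, to those blocks followed by a click. Consequently,

$$f_b\ge0,\qquad\|f_b\|_1\le|b|. \tag{10}$$

Also $|q_m|\le1$. Equation 9 and Lemma 1(c) give $\|f_{b^{(0)}}-q_0\|_1\le0.04/M$.

We will construct states $b^{(1)},\ldots,b^{(k)}$ whose errors $e_m=\|f_{b^{(m)}}-q_m\|_1$ satisfy

$$e_{m+1}\le(1+1/k)(e_m+3\varepsilon),\qquad |b^{(m+1)}|\le(1+1/k)\big(|b^{(m)}|+\varepsilon\big). \tag{11}$$

The second inequality keeps every mass below $3$. Fix $m<k$ and write $b=b^{(m)}$.

*Discarding unusually likely coins.* The model may give some coin strings far more than their uniform probability, so we cannot yet apply Lemma 3. Let $B_\omega$ be the operator for phase 2, and define

$$J(\omega)=\max_\alpha\,2^\ell\,|B_\omega B_\alpha b| .$$

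Among the vectors $B_\alpha b$, choose a basis of their span with maximum volume. By Cramer's rule, every $B_\alpha b$ is a combination of these at most $N$ vectors with coefficients in $[-1,1]$; this is a barycentric spanner [3]. Denote the chosen strings by $\alpha^1,\alpha^2,\ldots$. Since masses are linear and nonnegative,

$$J(\omega)\le\sum_i2^\ell|B_\omega B_{\alpha^i}b|,\qquad \mathbb E_\omega J(\omega)\le\sum_i|B_{\alpha^i}b|\le3N .$$

Call a block *light* if $J(\omega)\le\Gamma$. Lightness depends only on $\beta$. By Markov's inequality, it fails with probability at most $\varepsilon$ under $\bar\mu$. Phase 3 cannot increase mass, so every light block has $|\tilde B_\tau b|\le\Gamma$.

*Advancing one block.* Define

$$b'=\int_{\text{light}}\tilde B_\tau b\,d\mu_0(\tau),\qquad b''=\int_{\text{light}}\tilde B_\tau b\,d\mu^*(\tau).$$

The vector $b'$ is a state, because $\mu_0$ is nonnegative. We take $b^{(m+1)}=b'$ and use $b''$ only for comparison.

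Let $t$ be the sign of $f_{b'}-f_{b''}$, a function of the later blocks, and put

$$F(\tau)=\mathbf 1[\tau\text{ light}]\;\mathbb E\big[t\,f_{\tilde B_\tau b}\big],$$

where the expectation draws those blocks from $\bar\mu$. For fixed $\beta$, this is a linear function of $B_\alpha$, so it belongs to $V$. By Equation 10, $|F|\le\Gamma$. Lemma 3 and Equation 8 yield

$$\|f_{b'}-f_{b''}\|_1=\int F\,d(\mu_0-\mu^*)\le\varepsilon. \tag{12}$$

The same argument, applied to $\mathbf 1[\tau\text{ light}]\,|\tilde B_\tau b|$, gives

$$|b'|\le b_\infty^{\mathsf T}b''+\varepsilon\le(1+1/k)\int|\tilde B_\tau b|\,d\bar\mu+\varepsilon\le(1+1/k)|b|+\varepsilon .$$

This is the required bound on mass.

For the error, note that $f_{b''}=\int_{\text{light}}f_b(\tau,\cdot)\,d\mu^*$. Light blocks contribute at most $e_m$ under $\bar\mu$, and the others contribute at most $\varepsilon$. Since $|\mu^*|\le(1+1/k)\bar\mu$,

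$$\Big\|f_{b''}-\int q_m(\tau,\cdot)\,d\mu^*(\tau)\Big\|_1\le(1+1/k)(e_m+\varepsilon). \tag{13}$$

By Equation 4, the integral in Equation 13 differs from $q_{m+1}$ by at most $n^{-15}/M\le\varepsilon$. Together with Equation 12, this proves Equation 11.

*The contradiction.* Iterating Equation 11 gives

$$e_k\le3\,(0.04/M+3k\varepsilon)=0.21/M .$$

After the last block, $f_{b^{(k)}}$ is a nonnegative number and $q_k=-1/M$. Hence $e_k\ge1/M$, which is impossible. ∎

### 4.4 Completing the Reduction

*Proof of Theorem 1.* Take $c_0=1/(2C_0)$. By Lemma 1, the pair $(P,Q)$ satisfies the promise for all large $n$.

Suppose that a polynomial-time repair algorithm exists. On our inputs, its running time and output dimension are at most $n^C$, for a constant $C$ that does not depend on $\gamma$. Since $kM\le n^{19}$, the choice $\gamma=4(C+19)+7$ ensures that

$$10^{-9}(kMN)^{-4}\ge2n^{-\gamma}.$$

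Take an instance of gap minimum distance with this $\gamma$, padded so that $n$ is large and $\nu\ge\gamma$. Construct $Q$ and run the repair algorithm for at most $n^C$ steps. Answer its requests for episodes by simulating the domain with click probability $\max(q_0,0)$. Apply the decoding algorithm to its output, and accept only if this yields a nonzero vector of weight at most $\gamma w$.

If every nonzero vector has weight greater than $\gamma w$, we never accept.

If some $s\ne0$ has weight at most $w$, our simulation agrees with the corresponding $P$ except in rounds with $G=0$. By Lemma 1(c), the total simulation error is exponentially small. With probability at least $1/2$, the repair algorithm therefore returns a valid model within total variation $0.99$ of $P$. By Theorem 2, decoding then succeeds with probability at least $n^{-\gamma}$.

Polynomially many repetitions give an RP algorithm for an NP-hard problem. ∎

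## 5. LEARNING AND PLANNING

Theorem 1 supplies the signed model as input. The same separation holds for a learner that sees only data.

**Corollary 1.** *There is a class of POMDPs for which one episode suffices to construct, in polynomial time, a TPSR with exponentially small error under every policy. Unless NP = RP, no polynomial-time learner for this class returns, with probability $2/3$, a valid TPSR within total variation $0.99$ under every policy.*

*Proof.* Let the environment emit the code and $w$ deterministically before its first round, and extend the horizon accordingly. This adds polynomially many states. After one episode, a learner can write down $Q$ with the same prefix.

Given a valid output $R$, play zeros during the prefix, condition $R$ on the true prefix, and then follow $\bar\pi$. Conditioning cannot decrease the overlap $\sum\min(P,R)$, because $P$ produces that prefix with certainty. The conditioned model satisfies the hypothesis of Theorem 2, so the reduction of Section 4.4 applies. ∎

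A model is often learned before the task is known, so it should support planning for any reward. Here a reward is a function from complete trajectories to $[0,1]$. For every such reward, a policy that is optimal in $Q$ loses at most $2\|P-Q\|$ in $P$, which is exponentially small. Efficiently constructed valid models cannot offer even a very weak version of this guarantee.

**Corollary 2.** *Theorem 1 and Corollary 1 remain true if the accuracy requirement on the valid model $R$ is replaced by the following: for every reward, an optimal policy in $R$ loses at most $0.97$ in $P$.*

*Proof.* We show that this requirement implies $\frac12\|R-P\|\le0.99$. Otherwise, since every policy is a mixture of deterministic ones, there are a deterministic policy $\pi_0$ and an event whose probability under $\pi_0$ exceeds $0.99$ in $P$ and is below $0.01$ in $R$.

Give reward $1$ to trajectories that follow $\pi_0$ and belong to this event. Give reward $0.02$ to trajectories whose first action differs from that of $\pi_0$, and reward $0$ to all others. Every optimal policy in $R$ deviates at the first step and earns $0.02$. In $P$, the policy $\pi_0$ earns more than $0.99$. ∎

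## 6. CONCLUSIONS

We have shown that making a PSR valid is computationally hard even after it has been estimated almost exactly, and even when the environment is a POMDP of the same size. Additional dimensions, additional episodes and a large error tolerance do not remove the difficulty. The result covers every method whose output can be written efficiently as a valid linear model, including POMDP fitting, constrained spectral estimation and quantum parameterizations. An efficient general-purpose method must sometimes either keep negative probabilities or leave the class of linear models, as thresholding does.

The theorem is a worst-case statement about controlled systems. It does not address algorithms whose cost may grow with the inverse of the smallest nonzero singular value of the system-dynamics matrix. It also uses the agent's actions in an essential way, to supply nearly correct proofs. Whether the same hardness holds for uncontrolled hidden Markov models remains open.
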